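# Collapse of Steady-state Trade among Cash-constrained, Long-memory Traders in Double Auction Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Traders who learn from their own returns can become loyal buyers and sellers, and this division of roles can sustain trade. Alorić, Sollich, McBurney and Galla found this effect in a model without budgets. We add the requirement that a buyer must be able to pay, and ask how much trade survives in the steady states of an infinite population at fixed prices. Let $\beta$ be the intensity of choice, $1/r$ the memory length and $m\ge1$ the cash per trader, and put $v=(\log\beta)/\beta$ and $\lambda=r\log m$. For any fixed markets, $\beta\ge3$, and $r$ small enough depending on $\beta$, we prove that every steady state has volume and mean return at most a constant times $v+\lambda/\log(2+\lambda/v)$. For identical fair markets, large $\beta$ and $m\le\beta^{c/r}$, we construct steady states that attain this bound up to a constant. A budget that is subexponential in the memory length thus leaves returns of order at most $(\log\beta)/\beta$, although random traders in fair markets lose at most a fraction $1/(2m)$ of theirs. For a single fair market and long memory, the budget needed for nearly maximal volume changes from bounded to exponential exactly at the segregation threshold. Above it, with a diverging but subexponential budget, the loyalty groups vanish and a vanishing fraction of the traders holds almost all the cash.

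## Introduction

A trader who sells for a long time accumulates money, and that money is not available to anyone who wishes to buy. Loyalty to one side of a market therefore has a cost that cannot be seen when traders have unlimited credit.

Alorić, Sollich, McBurney and Galla [1] showed, by simulation and Fokker–Planck analysis, that identical traders who reinforce their successful actions can split into loyal groups. They called this segregated state cooperative, since its returns exceed those of the unsegregated state and of the envy-free Nash equilibrium. Their model ignores budgets. They note that loyalty lasts exponentially long when memory is long, and argue that traders need only a budget large enough to cover one spell of buying. This leaves open what happens with a smaller budget. One might expect that spells are simply cut short and that trade continues much as before. Later studies of the model concern equilibrium selection [2], consolidation [3] and competition among three markets [4], for traders with fixed buying preferences and no cash constraint.

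That a shortage of circulating money can stop trade is familiar from the Capitol Hill babysitting co-operative [5]. The closest formal results we know are those of Kash, Friedman and Halpern [6], who show that adding hoarders to a scrip system acts like removing money, and of Jerico et al. [7], who find that a zero-intelligence economy freezes when wealth is sufficiently unequal. In these works the hoarders, or the inequality, are specified in advance. Random exchange among identical agents gives an exponential distribution of money [8], while multiplicative growth can produce condensation [9].

Our aim is to determine how far the high returns of [1] extend to traders with finite budgets. The traders we study are identical, attach no value to cash and earn no interest. Learning nevertheless produces hoarders, and the resulting loss of trade can be calculated up to constant factors. The proofs use the exact single-trader Markov chain, with no diffusion approximation.

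In the Results section we define the model, state three theorems and prove the general bound. The Discussion sets out their scope. The matching construction and the analysis of a single market are in Methods.

## Results

### Model of Learning with a Cash Constraint

We use the fully adaptive model of [1] in its infinite-population limit, with any fixed number $M\ge1$ of markets.

**Traders and markets.** In each period a trader takes one of $K=2M$ actions $\gamma$: to buy ($\mathcal Bj$) or to sell ($\mathcal Sj$) one unit at market $j$. Bids and asks are independent draws from two nondegenerate Gaussian distributions. Market $j$ has a constant price $\pi_j>0$, determined by its bias.

An order is valid if it is on the correct side of the price, which has probability $Q_\gamma\in(0,1)$. Valid orders are paired at random, and $q_\gamma\le Q_\gamma$ denotes the resulting *fill probability*. The score of a filled order is its distance $S_\gamma$ from the price. This has a truncated Gaussian law on $(0,\infty)$, with mean $w_\gamma$. Unfilled orders score zero.

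**Cash.** Each trader holds cash $X\ge0$, measured in units of the highest price, so that $\pi_{\min}\le\pi_j\le1$. A sale at market $j$ adds $\pi_j$ to $X$ and a purchase subtracts it. Scores represent private surplus and do not enter the account. A trader with $X\ge1$ is *solvent* and has all actions available. A trader with $X<1$ is *broke* and can only sell. This is our only change to the model.

**Reinforcement learning rule.** A trader has attractions $A_\gamma\ge0$ and chooses among the available actions with probabilities $p_\gamma\propto e^{\beta A_\gamma}$. The update is

$$A_\gamma(n+1)=(1-r)A_\gamma(n)+rS_\gamma\,\mathbf 1\{\gamma\text{ is chosen and filled}\}.\tag{1}$$

**Steady states.** For given fill probabilities, $(\mathbf A,X)$ is a Markov chain. A *steady state* consists of fill probabilities and an invariant law of this chain, with finite *budget* $m=\mathbb EX$, such that the order fractions $x_\gamma=\mathbb Ep_\gamma$ satisfy

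$$q_{\mathcal Bj}x_{\mathcal Bj}=q_{\mathcal Sj}x_{\mathcal Sj}=V_j:=\min(Q_{\mathcal Bj}x_{\mathcal Bj},\,Q_{\mathcal Sj}x_{\mathcal Sj}).\tag{2}$$

We set $q_\gamma=Q_\gamma$ if $x_\gamma=0$. Trading conserves cash, so $m$ is also the initial endowment per trader. The *volume* is $V=\sum_jV_j$. The mean return is $W=\sum_j(w_{\mathcal Bj}+w_{\mathcal Sj})V_j$, which is within constant factors of $V$.

**Fair markets.** The markets are *fair* if bids and asks have equal variance and every price is midway between their means. All actions then have the same validity probability $Q$ and the same score law, with mean $w$. We write $R=wQ$ and take cash to be an integer, since its fractional part never changes. The largest possible volume is $Q/2$. Without the cash constraint, symmetric steady states attain it for every $\beta$ and $r$.

Suppose that purchases fill with probability $Q$ and sales with probability $q=tQ$, where $0\le t<1$. Under an invariant law with finite mean cash, sales and purchases are equally frequent. If the law is also symmetric under permutations of the markets, it satisfies (2), with

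$$\sum_jx_{\mathcal Bj}=\frac t{1+t},\qquad V=\frac{Qt}{1+t}.\tag{3}$$

Random traders ($\beta=0$) provide a benchmark. Their cash is a birth–death chain with invariant law

$$P_0=\frac{1-t}{1+t},\qquad P_k=2t^kP_0\quad(k\ge1).\tag{4}$$

Hence $m=2t/(1-t^2)$, and

$$V=\frac Q2(1-P_0)\ge\frac Q2\Big(1-\frac1{2m}\Big).\tag{5}$$

For these traders a budget of fifty units preserves at least 99% of trade.

### Bounds on Trade

**The general bound.** Define

$$v=\frac{\log\beta}{\beta},\qquad\lambda=r\log\max(m,1),\qquad\mathcal V=v+\frac{\lambda}{\log(2+\lambda/v)}.$$

**Theorem 1.** *Fix the number of markets, their prices, and the bid and ask distributions. There is a constant $C$ depending only on these, and for each $\beta\ge3$ a number $r_0(\beta)>0$, such that every steady state with $r\le r_0(\beta)$ has $V\le C\mathcal V$ and $W\le C\mathcal V$.*

If $m=e^{o(1/r)}$, the return is therefore $O((\log\beta)/\beta)$ in the long-memory limit. For large $\beta$ this is below any positive benchmark that does not depend on $\beta$, including the Nash return used in [1]. Read as a lower bound on budgets, the theorem says that keeping a fixed volume $V_0>0$ at large $\beta$ and small $r$ requires $m\ge\beta^{cV_0/r}$.

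**Sharpness.** The dependence on both $\beta$ and the budget is the best possible.

**Theorem 2.** *For $M$ fair markets there are constants $c,\beta_0>0$ with the following property. If $\beta\ge\beta_0$ and $r$ is small enough depending on $\beta$, then for every $m\in[1,\beta^{c/r}]$ there is a steady state with budget $m$ and $V\ge c\mathcal V$.*

This range of budgets takes $\mathcal V$ from order $v$ to order one.

**The segregation threshold.** For one fair market, put $\Delta=A_{\mathcal S}-A_{\mathcal B}$. In the symmetric state of the unconstrained model, $\Delta$ has drift $r[R\tanh(\beta\Delta/2)-\Delta]$. The criterion of [1], the appearance of several zeros of the drift, gives the threshold $\beta_s=2/R$ for segregation into buyers and sellers.

**Theorem 3.** *Consider one fair market at fixed $\beta$.*

*(a) Let $\beta<\beta_s$ and $0<t<1$. For all small $r$ there is a steady state with $V=Qt/(1+t)$, and these states satisfy $\limsup_{r\to0}m\le2t/(1-t^2)$.*

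*(b) Let $\beta>\beta_s$. There is $\delta>0$ such that, for all small $r$, steady states exist with every budget $m\le e^{\delta/r}$, and every steady state with such a budget has $V\le Q/2-\delta$.*

*(c) Let $\beta>\beta_s$, and take any sequence of steady states with $r\to0$ and $\lambda\to0$. Then $\mathbb E|\Delta|\to0$. The cash distributions are tight, and each limit point has the form (4) with $t<1$. If also $m\to\infty$, the traders with $X>\sqrt m$ form a vanishing fraction of the population and hold a fraction $1-o(1)$ of the cash.*

Below the threshold, learners need asymptotically no more cash than random traders. Above it, a typical trader looks like a random trader with a bounded budget, however large the subexponential endowment is.

### Analytical Description

The proof of Theorem 1 compares two exponents. A trader who sells at rate $\alpha$ can become a loyal seller through a run of good scores, which has probability at least $e^{-C\alpha/r}$. Once loyal, the trader accumulates cash for at least $e^{c\alpha\log(\alpha/v)/r}$ periods. When $\alpha$ is a large multiple of $v$, the second exponent is larger, and these traders alone force an exponentially large mean cash.

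Constants $c,C$ and their numbered versions depend only on the markets. Constants $c_\beta,C_\beta$ may also depend on $\beta$. We always take $r$ small depending on $\beta$. Terms $o(1)$ tend to zero with $r$, uniformly over the fill probabilities and initial states under consideration. A prime on a random variable denotes its value one period later.

**Two standard estimates.** The second of these is the exponential drift argument of Hajek [10].

**Lemma 1.** *Let $\hat A_\gamma(n)=A_\gamma(n)-(1-r)^nA_\gamma(0)$. Then $\mathbb Ee^{\hat A_\gamma(n)}\le C$, and for $0<\varepsilon\le1$,*

$$\mathbb P\big(\hat A_\gamma(n)>(1-(1-r)^n)w_\gamma q_\gamma+\varepsilon\big)\le e^{-c\varepsilon^2/r}.$$

*Under an invariant law, $\mathbb Ee^{A_\gamma}\le C$, $\mathbb P(A_\gamma>w_\gamma q_\gamma+\varepsilon)\le e^{-c\varepsilon^2/r}$ and $\mathbb EA_\gamma=w_\gamma q_\gamma x_\gamma$.*

*Proof.* For $0\le\theta\le1$, the score credited to $\gamma$ in one period has conditional moment generating function at most $\exp(w_\gamma q_\gamma\theta+C\theta^2)$. Iterating (1) gives

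$$r\log\mathbb Ee^{\theta\hat A_\gamma(n)/r}\le(1-(1-r)^n)w_\gamma q_\gamma\theta+C\theta^2 .$$

Take $\theta=r$ for the first claim. For the second, use Markov's inequality with $\theta$ a small multiple of $\varepsilon$. For an invariant law, let $n\to\infty$, and average (1) to obtain the mean. ∎

**Lemma 2.** *Let $\delta,H>0$ and $\theta=\min(1,\delta/(2H))$. If $\mathbb E\xi\ge\delta$ and $\mathbb Ee^{|\xi|}\le H$, then $\mathbb Ee^{-\theta\xi}\le1-\theta\delta/2$.*

*Suppose a process has increments $r\xi$ that satisfy these conditions, given the past, until a stopping time $\tau$. It falls $z$ below its initial value by time $\tau$ with probability at most $e^{-\theta z/r}$. If it stays within a fixed distance above its initial value before $\tau$, then $\mathbb P(\tau\ge r^{-2})=o(1)$.*

*Proof.* Use $e^{-\theta\xi}\le1-\theta\xi+\theta^2e^{|\xi|}$. For the process $Z$, this makes $e^{-\theta Z_n/r}(1-\theta\delta/2)^{-n}$, stopped at $\tau$, a positive supermartingale. Both probability bounds follow. ∎

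**Persistence of loyalty.** For a nonempty proper subset $G$ of the actions, define its *lead* by

$$D_G=\frac1{|G|}\sum_{\gamma\in G}A_\gamma-\max_{\gamma\notin G}A_\gamma .$$

Write $\Phi(u)=u\log(u/v)$.

**Lemma 3.** *There are constants $c_1,C_1$ with the following property. Suppose $C_1v\le u\le\min_{\gamma\in G}q_\gamma$, $D_G(0)\ge u$ and $n\le e^{c_1\Phi(u)/r}$.*

*(i) If $G$ consists of sell actions, then $\mathbb E(X_n-X_0)\ge n/(2\beta)$.*

*(ii) If $G$ consists of buy actions and $X_0\ge n$, then $\mathbb E(X_n-X_0)\le-n/(2\beta)$.*

*Proof.* In both cases $G$ is available throughout. Write $D=D_G$. Then $D'\ge(1-r)D+r\xi$, where $\xi=S_\gamma/|G|$ for a trade in $G$, $\xi=-S_\gamma$ for any other trade, and $\xi=0$ if there is no trade. When $D>0$, the trader chooses in $G$ with probability at least $1/K$, and outside $G$ with probability at most $Ke^{-\beta D}$.

Put

$$c_0=\min_\gamma\mathbb E(1-e^{-S_\gamma/K}),\qquad k=\frac{c_0u}{4K},\qquad g=(u/v)^{1/4},\qquad a=k/g .$$

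Let $\psi(y)=k\log y$ for $y\ge a$, continued linearly with slope $g$ below $a$. Let $f=e^{-\psi/r}$.

Suppose $a<D\le k$, so that $\theta=k/D\in[1,g]$. Gaussian tails give $\mathbb Ee^{\theta S_\gamma}\le e^{C(1+g^2)}$. Also $\beta a=(c_0/4K)g^3\log\beta$. For large $C_1$ we therefore have $\beta a\ge2\log\beta+C(1+g^2)$, and

$$\mathbb Ee^{-\theta\xi}\le1-4k+K\beta^{-2}\le1-3k .$$

The derivative of $\psi$ is bounded and Lipschitz, with constants depending only on $\beta$, and scores have all exponential moments. Hence

$$\frac{\mathbb Ef(D')}{f(D)}\le e^{\theta D}\,\mathbb Ee^{-\theta\xi}+o(1)\le e^{-2k}+o(1)\le1 .$$

If instead $D>k$, then $D'\ge k-r(1+|\xi|)$, so $\mathbb Ef(D')\le C_\beta f(k)$.

Let $\tau$ be the first time at which $D\le a$. The two bounds give $\mathbb Ef(D_{n\wedge\tau})\le(1+C_\beta n)f(k)$. Thus

$$\mathbb P(\tau\le n)\le(1+C_\beta n)\frac{f(k)}{f(a)}=(1+C_\beta n)e^{-2c_1\Phi(u)/r}=o(1),\tag{6}$$

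where $c_1=c_0/(32K)$.

Before $\tau$, the cash drift in the asserted direction is at least $\pi_{\min}u/K-K\beta^{-2}\ge1/\beta$, again for large $C_1$. After $\tau$ it is at least $-1$. Summing over the $n$ periods proves both claims. ∎

**Entry into loyalty.** Persistence alone is not enough, because the constraint could prevent traders from ever becoming loyal sellers. A broke trader may sell only when forced to, and spend the proceeds at once. The next lemma bounds this obstacle in every steady state.

**Lemma 4.** *In a steady state with $V\ge4M/\beta$, there are a sell action $s$ and a number $\alpha\in[V/(4M),q_s]$ such that*

$$\mathbb P(D_{\{s\}}\ge\alpha)\ge e^{-C_3\alpha/r}.$$

*Proof.* **Step 1: a starting state.** Let $\rho_\gamma=p_\gamma q_\gamma$ be the trader's current probability of a trade of type $\gamma$. Put $\rho=\sum_\gamma\rho_\gamma$, $|\mathbf A|=\sum_\gamma A_\gamma$ and $\bar w=\max(1,\max_\gamma w_\gamma)$. Choose a sell action $s$ with $\mathbb E\rho_s\ge V/M$. By (2) and Lemma 1, $\mathbb E(\rho+|\mathbf A|)\le4\bar wV$.

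The variable $\rho_s-(\rho+|\mathbf A|)/(8\bar wM)$ is at most 1 and has mean at least $V/(2M)$. It is therefore at least $V/(4M)$ with probability at least $V/(4M)$. Divide this event according to the dyadic size of $\rho_s$, which gives at most $1+\log_2\beta$ cases, and apply Lemma 1. We obtain $\alpha\in[V/(4M),q_s]$ such that, with probability at least $c_\beta$,

$$\rho_s\ge\alpha,\qquad\rho+|\mathbf A|\le C_2\alpha,\qquad A_\gamma\le\bar wq_\gamma+1/\beta\ \text{ for all }\gamma,\tag{7}$$

where $C_2=16\bar wM$. Note that $\alpha\ge1/\beta$. Start the trader in any state satisfying (7).

**Step 2: a change of measure.** Let $\tilde{\mathbb P}$ be the law of the chain in which each filled order of type $s$ has its score conditioned to lie in $[L,L+1]$. The constant $L$ is chosen below. Let $I_n$ be $r$ times the total score of all other actions in the first $n$ periods, and put

$$Y_n=\tfrac12\big(A_s(n)-A_s(0)\big)-I_n,\qquad\Lambda=2C_2+4 .$$

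Let $\tau$ be the first time $n$ at which one of the following holds:

1. $A_s(n)\ge\Lambda\alpha$;
2. $Y_n<-1/\beta$;
3. $A_b(n)>\bar wq_b+2/\beta$ for some buy action $b$;
4. $n\ge r^{-2}$.

For $\gamma\ne s$ we have $A_\gamma(n)\le A_\gamma(0)+I_n$. So before $\tau$, each difference $A_s-A_\gamma$ is at least its initial value minus $2/\beta$.

Call an action *old* if it was available at time 0, and *new* otherwise. Let $p_{\rm old}$ be the probability of choosing an old action, and split $\rho=\rho_{\rm old}+\rho_{\rm new}$. Comparing the choice weights with those at time 0 gives, before $\tau$,

$$\rho_{\rm old}\le e^2C_2\rho_s,\qquad\rho_s\ge e^{-2}\alpha\,p_{\rm old}.\tag{8}$$

**Step 3: trading does not stall.** We claim that before $\tau$,

$$\rho\ge c_2(A_s+1/\beta),\tag{9}$$

with $c_2$ independent of $L$. Since $\alpha\ge(A_s+1/\beta)/(\Lambda+1)$, this follows from (8) if $p_{\rm old}\ge1/(1+Me^4)$.

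Otherwise the buy actions are new and available, and the most attractive of them, $b$, has $A_b>A_s+4/\beta$. As condition 3 has not occurred, $q_b\ge(A_s+2/\beta)/\bar w$. Moreover $p_b\ge(1-p_{\rm old})/M\ge1/(2M)$. This proves (9).

**Step 4: a submartingale.** Put

$$h=1+\frac1{2c_2},\qquad\eta_0=\frac{\bar w+h}{\pi_{\min}},\qquad L=2e^2C_2(\bar w+\eta_0+h).$$

Let $\eta=\eta_0$ if the trader starts broke and $\eta=0$ otherwise, and define

$$Z_n=Y_n-r\eta(X_n-X_0).$$

The cash term uses the fact that a broke trader must finance purchases by sales. Indeed $X_n-X_0\ge-1$ for a broke start, so in both cases $Z_n\le Y_n+r\eta_0$.

There are no new actions when $\eta=0$. Thus (8) and (9) give, before $\tau$ and conditionally on the past,

$$\frac1r\tilde{\mathbb E}(Z'-Z)\ge-\frac{A_s}2+\frac L2\rho_s-(\bar w+\eta_0)\rho_{\rm old}+(\eta_0\pi_{\min}-\bar w)\rho_{\rm new}\ge\rho\ge\frac{c_2}\beta .\tag{10}$$

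Up to and including time $\tau$ we have $Z\le\Lambda\alpha$. By Lemma 2, conditions 2 and 4 hold at $\tau$ with probability $o(1)$. The same is true of condition 3, by (7), a union bound and Lemma 1, whose proof is unchanged for buy actions under $\tilde{\mathbb P}$.

Summing (10) shows that the expected number of trades before $\tau$ is at most $\Lambda\alpha/r$. With $\tilde{\mathbb P}$-probability at least $1/3$, therefore, only condition 1 holds at $\tau$ and there have been at most $2\Lambda\alpha/r$ trades. On this event $I_\tau\le A_s(\tau)/2+1/\beta$, so

$$D_{\{s\}}(\tau)\ge\Lambda\alpha/2-C_2\alpha-1/\beta\ge\alpha .$$

**Step 5: the original law.** Undoing the conditioning costs a factor $p_L=\mathbb P(S_s\in[L,L+1])>0$ for each sale of type $s$. The event of Step 4 thus has probability at least $\frac13p_L^{2\Lambda\alpha/r}$ under the original law. By stationarity and a union bound over $\tau$,

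$$(r^{-2}+2)\,\mathbb P(D_{\{s\}}\ge\alpha)\ge\tfrac13c_\beta\,p_L^{2\Lambda\alpha/r}.$$

Neither $L$ nor $\Lambda$ depends on $\beta$. Since $\alpha\ge1/\beta$, the prefactors can be absorbed into the exponent. ∎

**Proof of Theorem 1.** Let $C_4$ be a large constant. If $V\le C_4v$ there is nothing to prove. Otherwise take $s$ and $\alpha$ from Lemma 4, and put $n=\lfloor e^{c_1\Phi(\alpha)/r}\rfloor$. Cash is nonnegative and its law is stationary, so Lemma 3(i) gives

$$m=\mathbb EX_n\ge e^{-C_3\alpha/r}\,\frac n{2\beta}.$$

Since $\alpha\ge V/(4M)$, it follows for large $C_4$ that

$$\lambda\ge c_1\alpha\log(\alpha/v)-C_3\alpha-o(1)\ge cV\log(V/v).\tag{11}$$

The function $z/\log(2+z)$ is increasing, so (11) implies $\lambda/\log(2+\lambda/v)\ge c'V$. Finally, $W\le2\bar wV$. ∎

## Discussion

For decisive traders with long memory, an insufficient budget does more than shorten spells of loyalty. In the steady states of fair markets constructed below, sellers are rationed until loyal selling no longer absorbs more cash than exists. With a subexponential budget, this happens at a volume of order $(\log\beta)/\beta$. Comparison with (5) shows that learning causes the loss, since the same markets and the same large endowment serve random traders almost perfectly.

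Two variants are covered by the same proofs. A finite credit line only shifts $X$, and so counts as part of the budget. A ban on short selling, with unlimited cash, is the mirror image of our model: $X$ is then the inventory, and buyers and sellers exchange roles.

The results have definite limits. They concern steady states of an infinite population, and we have not proved that the population dynamics converges to one. The constants are not optimized and $r$ must be small, so we make no numerical prediction at the value $r=0.1$ used for most simulations in [1]. The exact threshold and the condensation of cash are proved only for one fair market. There is no conflict with the budget-constrained simulation reported in [1], where reinforcement governs the choice of market but not the decision to buy or sell.

**Outlook.** The argument relies on fixed prices and on the absence of an upper limit to holdings. It would be interesting to know whether price adjustment, a cap on balances or a small redistributive tax restores trade. Another question is whether a population can exceed the bound by oscillating, with buyers and sellers exchanging roles at the same time.

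## Methods

### Construction of Steady States

In this subsection the markets are fair, purchases fill with probability $Q$, and sales fill with probability $q<Q$. Let $U$ be the largest attraction to a sell action. A *free* trader is one who ignores the cash constraint. A trader with $X_0\ge J$ is free for $J$ periods.

**Lemma 5.** *Let $0<\delta\le1$, and let $J\ge\max(1/r,C/\delta)$ be an integer. Suppose a free trader satisfies*

$$\mathbb E(X_J-X_0)\le-\delta J\quad\text{whenever }U_0\le4J.\tag{12}$$

*(i) Invariant laws that are symmetric between the markets exist. Each is a steady state with volume (3) and $\|X\|_2\le C(\delta)J$.*

*(ii) If, in such a state, the conditional cash drift of a solvent trader is at most $-\delta'<0$ outside an event $\mathcal N$, then*

$$\delta'm\le V+2\|X\|_2\,\mathbb P(\mathcal N)^{1/2}.$$

*(iii) If (12) holds for all $q\in[0,q_1]$, with $\delta$ fixed and $J$ bounded, then the budgets of these steady states form an interval containing 0.*

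*Proof.* (i) Put $\Psi=X+U$. By Lemma 1, $U_J\le U_0/2+\hat U$ with $\mathbb Ee^{\hat U}\le C$. Suppose $\Psi_0\ge5J$. If $U_0>4J$, then $\Psi_J-\Psi_0\le-J+\hat U$. Otherwise $X_0\ge J$, so (12) applies, and $\Psi_J-\Psi_0\le X_J-X_0+\hat U$.

In either case $\Psi_J-\Psi_0\le-J\xi$, with $\mathbb E\xi\ge\delta/2$ and $\mathbb Ee^{|\xi|}\le C$. Lemma 2 now gives $\theta>0$ and $\chi<1$, depending on $\delta$, such that from every initial state

$$\mathbb Ee^{\theta\Psi_J/J}\le\chi\,e^{\theta\Psi_0/J}+C.\tag{13}$$

Start the chain at zero. Its laws are symmetric, and they are tight by (13) and Lemma 1. The transition kernel is weakly continuous, so limit points of their time averages are invariant. Iterating (13), with a truncation, shows that every invariant law has $\mathbb Ee^{\theta\Psi/J}\le C/(1-\chi)$. The remarks leading to (3) complete the proof.

(ii) Let $d$ be the conditional cash drift. Stationarity of $\mathbb EX^2$ gives $\mathbb E(Xd)+V=0$. Now use $Xd\le-\delta'X+2X\mathbf 1_{\mathcal N}$.

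(iii) Consider the pairs formed by $q\in[0,q_1]$ and a symmetric invariant law. They form a compact set, by the moment bounds and the joint continuity of the kernel. Its fibres over $q$ are nonempty and convex, so the set is connected. The uniform bound on $\|X\|_2$ makes $m$ continuous on it, and $m=0$ at $q=0$. ∎

**Proof of Theorem 2.** We verify (12) with $\delta=1/(4\beta)$ for all $q\le q_1$, where $q_1<\min(Q,1/2)$ is a small constant. Let $\bar A$ be the mean of the buy attractions. By Jensen's inequality, a solvent trader chooses to buy with probability

$$p_{\rm buy}\ge\frac1{1+e^{\beta(U-\bar A)}}.\tag{14}$$

In particular, $p_{\rm buy}\ge\beta^{-1/2}/2$ when $U\le v/2$. Put $n_0=\lceil r^{-3}\rceil$. In both cases below $\log J=O(1/r)$, so $4J(1-r)^{n_0}=o(1)$.

**Case 1: $q\le v/(4w)$.** Take $J=\lceil r^{-4}\rceil$. By Lemma 1, at each time $n\ge n_0$ we have $U\le v/2$ with probability $1-o(1)$. On this event the cash drift is at most $-\delta'$, where $\delta'=Q\beta^{-1/2}/4$, provided $\beta$ is large. This proves (12).

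Under an invariant law, $\mathbb P(U>v/2)\le Me^{-c_\beta/r}$. Lemma 5(ii) therefore gives $m\le(q+o(1))/\delta'$, which is less than 1 for large $\beta$.

**Case 2: $v/(4w)<q\le q_1$.** We show that a free trader becomes a loyal buyer early in the $J$ periods. Put $u_0=\min(Q,R/(8M))$ and

$$\ell_1=\Big\lceil\frac1r\log\frac{4wq}v\Big\rceil,\qquad\ell_2=\Big\lceil\frac6r\Big\rceil,\qquad\ell=\ell_1+\ell_2,\qquad J=\lceil r^{-4}(1-q)^{-\ell}\rceil .$$

For small $q_1$ and large $\beta$,

$$r\log J\le Cq\log(2+q/v)\le c_1\Phi(u_0).\tag{15}$$

Divide time into attempts of $n_0+\ell$ periods, and consider one that starts with $U\le4J$. After its first $n_0$ periods, $U\le2wq$ with probability $1-o(1)$. Decide whether sell orders fill by tossing an independent coin in every period. With probability $(1-q)^\ell$, the next $\ell$ coins all fail. Condition on this event. Then $U\le v/2$ throughout the last $\ell_2$ periods.

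During these periods the drift of $\bar A$, divided by $r$, is $Rp_{\rm buy}/M-\bar A$. By (14), this is at least $v$ when $\bar A\le v/2$, and at least $2u_0$ when $v/2\le\bar A\le2u_0$.

Choose a smooth function $\varphi$ with $\varphi(0)=0$ whose derivative equals $1/v$ on $[0,v/2]$, decreases to $1/(2u_0)$ at $v$, and is then constant. We have $\varphi(2u_0)\le2$, and $\varphi(\bar A)$ has drift at least $r(1-o(1))$ until $\bar A$ reaches $2u_0$. The expected overshoot within $\ell_2$ periods is $o(1)$. By optional stopping, $\bar A$ reaches $2u_0$ within these periods with probability at least $1/2$. The set of buy actions then has lead at least $u_0$.

Each such attempt thus succeeds with probability at least $(1-q)^\ell/3$. With probability $1-o(1)$, no score in the first $J$ periods exceeds $4J$, so $U\le4J$ throughout. The first time $\sigma$ at which the buy actions have lead at least $u_0$ therefore satisfies

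$$\mathbb E(\sigma\wedge J)\le3(n_0+\ell)(1-q)^{-\ell}+o(J)=o(J).$$

By (15), Lemma 3(ii) applies to the remaining $J-\sigma$ periods. This proves (12).

**Conclusion.** At $q=q_1$, (3) and (11) give $m\ge\beta^{c/r}$. By Lemma 5(iii), every budget in $[1,\beta^{c/r}]$ is attained. Since $m\ge1$, the corresponding state belongs to Case 2. Thus $V\ge q/2\ge cv$. Lemma 5(i) and (15) also give $\lambda\le CV\log(2+V/v)$. These two inequalities imply $V\ge c\mathcal V$. ∎

### Analysis of a Single Fair Market

We now prove Theorem 3. Constants here may depend on $\beta$ and on the other fixed quantities. Define

$$p(y)=\frac1{1+e^{-\beta y}},\qquad d(y)=q_{\mathcal S}p(y)-q_{\mathcal B}(1-p(y)),\qquad F(y)=wd(y)-y .$$

For a solvent trader, $X$ has drift $d(\Delta)$ and $\Delta$ has drift $rF(\Delta)$. For a broke trader both drifts are at least as large. By Lemma 1 and (2), every steady state has $\mathbb E\Delta=0$ and $\mathbb E\Delta^2\le C$.

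In Claims A–C we take a sequence of steady states with $r\to0$, $\lambda\to0$ and convergent fill probabilities. Bars denote limits along this sequence.

**Claim A.** *If $y>0$ and $\bar F(y)>0$, then $\mathbb P(\Delta\ge y)\le e^{-c/r}$.*

Choose $z\in(0,y)$ and $\delta>0$ such that eventually $F\ge\delta$ on $[y-z,y]$. Start at $\Delta\ge y$, and repeat the argument for (6) with $f=e^{-\theta\Delta/r}$, taking $\theta$ from Lemma 2. The probability of falling to $y-z$ within $n$ periods is at most $(1+Cn)e^{-\theta z/r}$. Until that happens, the cash drift is at least $d(y-z)\ge\delta/w$.

Taking $n=\lfloor e^{\theta z/(2r)}\rfloor$ gives $m\ge cn\,\mathbb P(\Delta\ge y)$. The claim follows because $\lambda\to0$.

**Claim B.** *If $\beta>\beta_s$, then $\bar q_{\mathcal S}<Q$.*

Otherwise $\bar F(y)\ge R\tanh(\beta y/2)-y>0$ on some interval $(0,y_0]$. Fix $0<\varepsilon<\min(1/4,y_0/2)$. Since $\mathbb E\Delta=0$, the Cauchy–Schwarz inequality gives $\mathbb P(\Delta\ge-\varepsilon)\ge c\varepsilon^2$.

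While $-\varepsilon\le\Delta\le2\varepsilon$, a sale with score at least 1 raises $\Delta$ by at least $r/2$. Its probability is bounded below independently of $\varepsilon$. The trader therefore reaches $\Delta\ge2\varepsilon$ within $\lceil6\varepsilon/r\rceil$ periods with probability at least $e^{-C\varepsilon/r}$. By Lemma 2 on $[\varepsilon,y_0]$, it then reaches $y_0$ within $r^{-2}$ periods with probability $1-o(1)$.

Stationarity gives $\mathbb P(\Delta\ge y_0)\ge e^{-2C\varepsilon/r}$. For small $\varepsilon$ this contradicts Claim A.

**Claim C.** *If $q_{\mathcal B}=Q$ and $0<\bar q_{\mathcal S}<Q$, then for every $\varepsilon>0$ there is $c>0$ such that $\mathbb P(\Delta\ge3\varepsilon)\le e^{-c/r}$.*

We may assume that $\bar d<0$ on $[0,3\varepsilon]$ and that $3\varepsilon<R$. To cancel the effect of forced sales, take $\zeta\in(0,1)$ and put

$$\Xi=\Delta+\frac{rw\zeta^X}{1-\zeta},\qquad\xi=\frac{\Xi'-\Xi}r .$$

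The quantity $X+\zeta^X/(1-\zeta)$ has drift zero at $X=0$. For $X\ge1$ its drift is

$$d(\Delta)(1-\zeta^{X-1})+q_{\mathcal S}p(\Delta)\zeta^{X-1}(1-\zeta).$$

Hence, in every state,

$$\mathbb E\xi\le\max(F(\Delta),-\Delta)+w(1-\zeta).\tag{16}$$

Also $|\xi|\le|\Delta|+S+w$, where $S$ is the score, and $\mathbb E\xi^2\ge q_{\mathcal S}\operatorname{Var}S_\gamma\ge c$.

The function $\Gamma(\theta)=\mathbb E\int_0^\xi e^{\theta u}\,du$ is increasing. It equals $\mathbb E\xi+\theta\,\mathbb E\xi^2/2+O(\theta^2)$, uniformly in $\zeta$ and in $|\Delta|\le R+2$. Choose constants in the following order:

- $\theta_0>0$ such that $\Gamma(\theta_0)\le\mathbb E\xi+\varepsilon/4$;
- $\kappa>0$ and $\eta\in(0,\varepsilon/4]$ such that $\kappa(R+1)<\theta_0\varepsilon$ and $\Gamma(-\kappa)\le\mathbb E\xi-4\eta$;
- $\zeta$ such that $w(1-\zeta)\le\eta$.

Let $y_1$ be the first point of $[3\varepsilon,R+1]$ at which $\bar F=\eta$, or $R+1$ if there is none. Since $\Xi-\Delta=O(r)$, we have $\mathbb P(\Xi>y_1)\le e^{-c/r}$. This follows from Claim A in the first case and from Lemma 1 in the second.

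Let $\psi$ be smooth and concave, with slope $\theta_0$ on $(-\infty,2\varepsilon]$ and slope $-\kappa$ on $[3\varepsilon,\infty)$. Use the bounded test function

$$\varphi(y)=\frac1r\int_{-\infty}^ye^{\psi(u)/r}\,du .$$

We bound the conditional drift of $\varphi(\Xi)$ in three regions.

- For $\varepsilon\le\Xi\le y_1$, it equals $e^{\psi(\Xi)/r}[\Gamma(\theta)+o(1)]$, where $\theta$ is the slope of $\psi$ at $\Xi$. By (16), $\mathbb E\xi\le-\varepsilon/2$ on $[\varepsilon,3\varepsilon]$ and $\mathbb E\xi\le3\eta$ on $[3\varepsilon,y_1]$. The drift is thus at most $-ce^{\psi(\Xi)/r}$.
- For $\Xi<\varepsilon$, we have $\Xi'\le\varepsilon+r(1+S+w)$. The drift is at most $Ce^{\psi(\varepsilon)/r}$.
- For $\Xi>y_1$, we have $\xi\le S+w$, and $\psi$ is decreasing. The drift is at most $Ce^{\psi(y_1)/r}$.

The stationary mean of the drift is zero, and $\psi\ge\psi(y_1)$ on $[3\varepsilon,y_1]$. Consequently

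$$\mathbb P(3\varepsilon\le\Xi\le y_1)\le Ce^{(\psi(\varepsilon)-\psi(y_1))/r}+C\,\mathbb P(\Xi>y_1).$$

Here $\psi(y_1)-\psi(\varepsilon)\ge\theta_0\varepsilon-\kappa(R+1)>0$. Since $\Delta\le\Xi$, Claim C follows.

**Proof of Theorem 3(a).** Take $q_{\mathcal B}=Q$ and $q_{\mathcal S}=tQ$. The slope of $F$ lies in $[-1,\beta R/2-1]$, and $F(0)<0$. So $F$ has a unique zero $y_*<0$, and $d(y_*)=y_*/w<0$.

The map $y\mapsto y+rF(y)$ is increasing and contracts towards $y_*$ by a factor at most $1-cr$. The noise in $\Delta'$ has variance $O(r^2)$. A free trader therefore satisfies

$$\mathbb E\big((\Delta'-y_*)^+\big)^2\le(1-cr)\big((\Delta-y_*)^+\big)^2+Cr^2 .$$

Take $J=\lceil r^{-4}\rceil$ and $\Delta_0\le4J$. Since $d$ is increasing and Lipschitz, $\mathbb Ed(\Delta_n)\le d(y_*)+o(1)$ for $n\ge r^{-3}$. This proves (12). Lemma 5(i) supplies steady states with the stated volume and $\|X\|_2\le Cr^{-4}$.

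Claim C applies to these states. For small $\varepsilon$, Lemma 5(ii) with $\mathcal N=\{\Delta\ge3\varepsilon\}$ gives $\limsup m\le V/|d(3\varepsilon)|$. Letting $\varepsilon\to0$ gives $2t/(1-t^2)$. ∎

**Proof of Theorem 3(b).** Suppose the volume bound fails for every $\delta$. Then there are steady states with $r\to0$, $\lambda\to0$ and $V\to Q/2$. By (2), $1/V=1/q_{\mathcal S}+1/q_{\mathcal B}$, so $q_{\mathcal S}\to Q$. This contradicts Claim B.

For existence, fix $r$ and choose $q_1<Q$ for which the volume (3) exceeds $Q/2-\delta$. Consider a free trader with $q\le q_1$ and $\Delta_0\le4J$. Compare it with a free trader $\tilde\Delta$ who starts at $4J$ and has both fill probabilities equal to $Q$. Using common random variables for choices, fills and scores gives $\Delta_n\le\tilde\Delta_n$.

We have $\mathbb E|\tilde\Delta'|\le(1-r)|\tilde\Delta|+rw$. Moreover, from any bounded set of states, the transition laws dominate a common nonzero measure, since scores have a positive continuous density on $(0,\infty)$. Under these two conditions, Harris' theorem [11] gives a unique invariant law. It also bounds the total variation distance to this law at time $n$ by $C(1+|\tilde\Delta_0|)\chi^n$, where $C$ and $\chi<1$ depend on $r$.

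By uniqueness this law is symmetric about zero, so the mean of $d$ under it is $(q-Q)/2$. Since $d$ is increasing, $\mathbb E(X_J-X_0)\le-(Q-q_1)J/4$ for large $J$, uniformly in $q\le q_1$. Lemma 5 therefore applies. The states at $q_1$ have $m>e^{\delta/r}$ by the volume bound, and Lemma 5(iii) supplies every smaller budget. ∎

**Proof of Theorem 3(c).** From any subsequence, pass to a further one along which the fill probabilities converge. By Claim B and (2), $q_{\mathcal S}\to tQ$ with $t<1$, and eventually $q_{\mathcal B}=Q$.

If $t=0$, then $V\to0$, and Lemma 1 gives $\mathbb E|\Delta|\to0$. If $t>0$, Claim C and $\mathbb E\Delta^2\le C$ give $\mathbb E\Delta^+\to0$. Since $\mathbb E\Delta=0$, again $\mathbb E|\Delta|\to0$.

Thus $p(\Delta)\to1/2$ in probability, and $x_{\mathcal B}=\mathbb P(X\ge1)/2+o(1)$. By (3), $\mathbb P(X=0)\to(1-t)/(1+t)$. The stationary fluxes between neighbouring cash levels balance, so

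$$\mathbb P(X=1)=2t\,\mathbb P(X=0)+o(1),\qquad\mathbb P(X=k+1)=t\,\mathbb P(X=k)+o(1)\quad(k\ge1).$$

The limits are the probabilities (4). They sum to one, which proves tightness.

If $m\to\infty$, tightness gives $\mathbb P(X>\sqrt m)\to0$. The remaining traders hold at most $\sqrt m=o(m)$ per head of population. ∎
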